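# THE SECRECY COST OF SMALL CHANNEL ERRORS AT BOTH RECEIVERS: A CAPACITY LAW AND A SHARP THRESHOLD FOR ARTIFICIAL NOISE

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A multi-antenna transmitter sends a secret message to a single-antenna information receiver (IR) and powers a group of energy receivers (ERs). The ERs may pool their observations, and together they have fewer antennas than the transmitter. The IR and ER channels have norm-bounded errors of radii $\epsilon_0$ and $\epsilon$. For linearly independent nominal channels, we let both radii vanish with $\epsilon_0\epsilon\sqrt P$ fixed, where $P$ is the transmit power. Let $\kappa$ be this product, suitably normalized. For $\kappa\le1$, the errors reduce the secrecy capacity by $2\log(1+\kappa)+o(1)$, and Gaussian artificial noise (AN) with a known energy signal is asymptotically optimal. For one single-antenna ER and $1\le\kappa\le4$, the reduction is $\log(4\kappa)+o(1)$, attained by improper signaling. For such an ER, conventional AN is asymptotically optimal exactly when $\kappa\le1$, and its gap to capacity is unbounded as $\kappa$ grows. The converse covers all codes.

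***Index Terms*—** Physical-layer security, energy harvesting, artificial noise, compound wiretap channel, improper signaling

## 1. INTRODUCTION

A transmitter that delivers both data and energy must treat its energy receivers as possible eavesdroppers [1, 2]. The usual protection is artificial noise [3]. Li, Ma and So [1] showed how to compute the best Gaussian AN design when the ER channels have norm-bounded errors and the IR channel is known exactly. In practice the IR channel is also estimated, and then part of the AN reaches the IR. This *noise leakage* is a recognized weakness of AN [4, 5]. More AN covers the errors on the ER side, but it makes the errors on the IR side more costly.

Is the resulting loss a property of the channel, or only of Gaussian AN? The standard converse cannot tell. It bounds the capacity by that of the worst pair of channels [6], and a transmitter that knows the pair suffers no leakage.

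In this work, we answer the question for small errors. Suppose that the nominal channels are linearly independent, that the ERs pool their observations, and that both radii vanish with $\epsilon_0\epsilon\sqrt P$ fixed. With $\kappa$ the normalized product defined in (4), every code loses at least

$$\psi(\kappa)=\begin{cases}2\log(1+\kappa),&\kappa\le1,\\ \log(4\kappa),&\kappa\ge1,\end{cases}\tag{1}$$

relative to perfect channel knowledge, up to $o(1)$. Gaussian AN attains the first branch. On an explicit range, which is $1\le\kappa\le4$ for one single-antenna ER, the second branch is attained by also transmitting conjugate copies of the message and of the AN. For any number of ERs that do not pool, we deduce that vanishing errors cause a bounded loss exactly when the product of the radii is $O(P^{-1/2})$. The crux is a reduction to four channels, after which the entropy power inequality and the Brascamp–Lieb inequality combine with matching exponents.

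Several earlier results are close to ours. Perfect-knowledge capacities were found in [7], and with energy constraints in [8]. The papers [4, 9, 10] optimize Gaussian rates under channel errors, and [8, 10] use a separate energy signal. Schaefer and Loyka [11] obtained an exact capacity with errors on both sides. Their eavesdropper set is centered at zero, so a single worst channel exists and AN is not needed. Khisti [12] beat the pairwise converse for finitely many fixed channels, at the level of degrees of freedom.

We borrow three ideas. Combining two legitimate outputs with optimally correlated noises comes from the multicast dirty-paper converse of Khisti, Erez, Lapidoth and Wornell [13], which also has two branches. Improper signaling as a means of aligning interference is from [14]. The construction in Theorem 2 follows Sawyer's digit construction of Besicovitch-type sets [15].

## 2. SYSTEM MODEL AND PROBLEM STATEMENT

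The transmitter has $N_t$ antennas. The IR and the pooled ERs receive

$$y(t)=\mathbf h^H\mathbf x(t)+n(t),\qquad \mathbf y_E(t)=\mathbf G^H\mathbf x(t)+\mathbf v(t),$$

where $\mathbf G=[\mathbf G_1,\dots,\mathbf G_K]\in\mathbb C^{N_t\times N_e}$ and the noise entries are i.i.d. $\mathcal{CN}(0,1)$. The channels are constant over a codeword. The transmitter knows only that

$$\|\mathbf h-\bar{\mathbf h}\|\le\epsilon_0,\qquad\|\mathbf G-\bar{\mathbf G}\|_F\le\epsilon.\tag{2}$$

For $K=1$ and $\epsilon_0=0$, this is the channel of [1].

A code maps a uniform message $M$, possibly at random, to $\mathbf X\in\mathbb C^{N_t\times n}$. Its second moment $\mathbf Q=\mathbb E[\mathbf X\mathbf X^H]/n$ must satisfy

$$\operatorname{Tr}\mathbf Q\le P,\qquad\zeta_k\operatorname{Tr}(\mathbf G_k^H\mathbf Q\mathbf G_k)\ge\eta_kP\quad\text{for all }k\text{ and all }\mathbf G\text{ in (2)}.\tag{3}$$

Here $\zeta_k>0$ is a harvesting efficiency and $\eta_k\ge0$ is a normalized demand. The secrecy capacity $C$ is the supremum of rates at which the error probability and the information leaked per symbol vanish uniformly over (2). Logarithms are natural.

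Let $R_{\rm AN}$ be the best worst-case rate of conventional AN, namely the maximum of

$$\min_{\mathbf h}\log\Big(1+\frac{\mathbf h^H\mathbf W\mathbf h}{1+\mathbf h^H\boldsymbol\Sigma\mathbf h}\Big)-\max_{\mathbf G}\log\frac{\det(\mathbf I+\mathbf G^H(\mathbf W+\boldsymbol\Sigma)\mathbf G)}{\det(\mathbf I+\mathbf G^H\boldsymbol\Sigma\mathbf G)}$$

over $\mathbf W,\boldsymbol\Sigma,\mathbf E\succeq\mathbf0$ such that $\mathbf Q=\mathbf W+\boldsymbol\Sigma+\mathbf E$ satisfies (3). The matrices $\mathbf W$ and $\boldsymbol\Sigma$ are the covariances of circularly symmetric Gaussian message and AN signals. The matrix $\mathbf E$ is the second moment of a deterministic energy signal known to everyone. The design in [1] has $\mathbf E=\mathbf0$.

We make two standing assumptions.

- **(A1)** $[\bar{\mathbf h},\bar{\mathbf G}]$ has full column rank. In particular, $N_e<N_t$.
- **(A2)** The value $p_E=\min\{\operatorname{Tr}\mathbf Q:\mathbf Q\succeq\mathbf0,\ \zeta_k\operatorname{Tr}(\bar{\mathbf G}_k^H\mathbf Q\bar{\mathbf G}_k)\ge\eta_k\ \forall k\}$ is less than one.

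Put $P_I=(1-p_E)P$, and write

$$\bar{\mathbf h}=\sqrt\gamma\,\mathbf w+\bar{\mathbf G}\mathbf r,\qquad\|\mathbf w\|=1,\quad\bar{\mathbf G}^H\mathbf w=\mathbf0,\quad\gamma>0.$$

Thus $\mathbf w$ is the zero-forcing beam and $\gamma$ is its gain. Compressing $\mathbf Q$ to the range of $\bar{\mathbf G}$ preserves the nominal harvested energies, so (3) implies $\mathbf w^H\mathbf Q\mathbf w\le P_I$. With perfect channel knowledge, zero-forcing achieves $\log(\gamma P_I)+o(1)$.

Let $\boldsymbol\Pi$ be the orthogonal projector onto $\bar{\mathbf h}^\perp$. Take the singular value decomposition $\boldsymbol\Pi\bar{\mathbf G}=\sum_j\sigma_j\mathbf b_j\mathbf q_j^H$, with $0<\sigma_1\le\dots\le\sigma_{N_e}$. Define

$$\kappa_j=\frac{\epsilon_0\epsilon\sqrt{P_I}}{\sigma_j},\qquad\kappa=\kappa_1,\tag{4}$$

and set $\kappa_2=0$ if $N_e=1$.

Our problem is to find $C$ in the **small-error limit**: $\epsilon_0\to0$ and $\epsilon\to0$, while $\epsilon_0\epsilon\sqrt P>0$, the nominal channels and all $\zeta_k,\eta_k$ stay fixed. The radii may vanish at different speeds. In this limit the $\kappa_j$ are constant, while $P$, $\epsilon^2P$ and $\epsilon_0^2P$ all tend to infinity.

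## 3. THE CAPACITY FOR SMALL ERRORS

We first reduce the converse to a question about two scalar signal sequences. We then bound $C$ and $R_{\rm AN}$, and finally construct matching signals.

From now on, mutual informations are divided by $n$. For $A\in\mathbb C^{m\times n}$, let $\mathsf H(A|B)$ be the conditional differential entropy divided by $n$, minus $m\log(\pi e)$. A row of i.i.d. $\mathcal{CN}(0,v)$ entries therefore has $\mathsf H=\log v$.

### 3.1. A Reduction to Four Channels

Fix a small $\delta>0$. Write $\bar{\mathbf G}\mathbf q_1=\sigma_1\mathbf b_1+a\bar{\mathbf h}$, and put $\Lambda=(1+\epsilon_0|a|/\sigma_1)\sqrt{\gamma P_I}$. Define

$$F=\bar{\mathbf G}^H\mathbf X+\delta\sqrt P\,N_F,\qquad S=\frac{\bar{\mathbf h}^H\mathbf X-\mathbf r^HF}{\sqrt{\gamma P_I}},\qquad V=\frac{\mathbf q_1^H\bar{\mathbf G}^H\mathbf X}{\epsilon\sqrt{P_I}},$$

$$\hat S=S+\delta N_S,\qquad\hat V=V+\sqrt\delta\,N_V,\qquad Z_\pm=\hat V\pm\hat S,\qquad Y_\pm=\Lambda S\pm\kappa V+N_\pm.$$

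Each $N$ has i.i.d. $\mathcal{CN}(0,1)$ entries. These noises are independent of $(M,\mathbf X)$ and of one another, except that $N_+$ and $N_-$ may be correlated.

Informally, $S$ is the useful signal and $V$ is the signal in the ERs' weakest mode. The variables $Y_\pm$ and $Z_\pm$ are idealized IR and ER outputs. **In Sections 3.1 and 3.2, every $\mathsf H$ and every variance is conditioned on $F$.**

**Lemma 1.** *There are channels $\mathbf h_\pm$ and $\mathbf G_\pm$ in (2) with the following property. For every $n$ and every pair $(M,\mathbf X)$ with $\operatorname{Tr}\mathbf Q\le P$ and $\mathbf w^H\mathbf Q\mathbf w\le P_I$, we have $\mathbb E\|\hat S\|^2/n\le1+O(\delta)$. Moreover, for all $i,j\in\{+,-\}$,*

$$I(M;Y_{\mathbf h_i})-I(M;Y_{\mathbf G_j})\le\log(\gamma P_I)+\Theta_{ij}+O(\delta)+o(1),$$

$$\Theta_{ij}=\mathsf H(\hat S)+\mathsf H(\hat V|\hat S,M)-\mathsf H(Z_j)-\mathsf H(Y_i|\hat S,M).$$

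*Here $Y_{\mathbf h}$ and $Y_{\mathbf G}$ are the actual channel outputs. The $o(1)$ term vanishes in the small-error limit for fixed $\delta$. Both error terms are uniform in $n$ and in the law of $(M,\mathbf X)$.*

The proof is in the Appendix.

### 3.2. Two Converses

We use two classical inequalities, for variables with finite entropies and second moments. Both hold conditionally, by averaging.

- *Entropy power inequality, linear form* [16]. If $N'$ is standard Gaussian and independent of $A$, then $\mathsf H(\sqrt\tau A+\sqrt{1-\tau}N')\ge\tau\mathsf H(A)$ for $0\le\tau\le1$.
- *Geometric Brascamp–Lieb inequality* [17], *in entropy form* [18]. If unit vectors $\mathbf u_l\in\mathbb R^2$ and weights $c_l\ge0$ satisfy $\sum_lc_l\mathbf u_l\mathbf u_l^T=\mathbf I$, then $\mathsf H(A)\le\sum_lc_l\mathsf H(\mathbf u_l^TA)$ for $A\in\mathbb C^{2\times n}$.

**Property 1.** *In the small-error limit, $C\le\log(\gamma P_I)-\psi(\kappa)+o(1)$.*

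*Proof.* By Fano's inequality and the secrecy requirement, it suffices to show that the average $\bar\Theta$ of the four $\Theta_{ij}$ is at most $-\psi(\kappa)+O(\delta)$. Put

$$\mu=\min\{\kappa,1\},\qquad D=\mathsf H(\hat V|\hat S,M)+\log\mu.$$

*The IR side.* Give corresponding entries of $N_+$ and $N_-$ the real correlation $\rho=\mu-2\kappa^2\delta$. This changes no $\Theta_{ij}$. The half-sum and the half-difference of $N_\pm$ are independent, with variances $(1+\rho)/2$ and $(1-\rho)/2$.

Let $L=(Y_+-Y_-)/2$. Apply subadditivity and change variables to the half-sum and the half-difference. Then condition the half-sum on $\mathbf X$. This gives

$$\sum_i\mathsf H(Y_i|\hat S,M)\ge\mathsf H(Y_+,Y_-|\hat S,M)\ge\log4+\log\frac{1+\rho}2+\mathsf H(L|\hat S,M).$$

Given $(\hat S,M,F)$, the variable $L$ has the same law as

$$\kappa\hat V+\sqrt{\tfrac{1-\mu}2}\,N'=\sqrt m\,\big(\sqrt\tau\sqrt\mu\,\hat V+\sqrt{1-\tau}\,N'\big),$$

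where $m=\kappa^2/\mu+(1-\mu)/2$ and $\tau=2\mu/(1+\mu)$. The entropy power inequality gives $\mathsf H(L|\hat S,M)\ge\log m+\tau D$. Hence

$$\frac12\sum_i\mathsf H(Y_i|\hat S,M)\ge\frac12\log\big(2(1+\rho)m\big)+\frac\mu{1+\mu}D.\tag{5}$$

*The ER side.* Apply the Brascamp–Lieb inequality to the pair $(\hat S,\sqrt\mu\,\hat V)$. Use the vectors $(\pm\sqrt\mu,1)/\sqrt{1+\mu}$, each with weight $(1+\mu)/2$, and the vector $(1,0)$ with weight $1-\mu$. Their weighted outer products sum to $\mathbf I$. Since conditioning on $M$ cannot increase entropy,

$$\mathsf H(\hat S)+D\le(1+\mu)\Big[\frac12\sum_j\mathsf H(Z_j)+\log\frac\mu{1+\mu}\Big]+(1-\mu)\mathsf H(\hat S).$$

Equivalently,

$$\frac12\sum_j\mathsf H(Z_j)\ge\frac{D+\mu\mathsf H(\hat S)}{1+\mu}-\log\frac\mu{1+\mu}.\tag{6}$$

*Combining the two sides.* The coefficients of $D$ in (5) and (6) sum to one, so $D$ cancels from $\bar\Theta$. What remains is

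$$\bar\Theta\le\frac{\mathsf H(\hat S)}{1+\mu}-\log(1+\mu)-\frac12\log\big(2(1+\rho)m\big).$$

Lemma 1 gives $\mathsf H(\hat S)\le O(\delta)$. The quantity $2(1+\mu)m$ equals $(1+\kappa)^2$ for $\kappa\le1$ and $4\kappa^2$ for $\kappa\ge1$. Thus $\bar\Theta\le-\psi(\kappa)+O(\delta)$. Take the small-error limit, and then let $\delta\to0$. ∎

**Property 2.** *In the small-error limit, $R_{\rm AN}\le\log(\gamma P_I)-2\log(1+\kappa)+o(1)$ for every $\kappa>0$.*

*Proof.* Apply Lemma 1 with $n=1$. Let $M$ be the Gaussian message signal, and let $\mathbf X$ be its sum with the AN. All variables are jointly circularly symmetric Gaussian, so each $\mathsf H$ is the logarithm of a conditional variance.

Put $u=\operatorname{Var}(\hat S)$ and $v=\operatorname{Var}(\hat V|\hat S,M)$. By the parallelogram law, some signs $i,j$ satisfy

$$\operatorname{Var}(Y_i|\hat S,M)\ge1+\kappa^2(v-\delta),\qquad\operatorname{Var}(Z_j)\ge u+v.$$

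For these signs, the Cauchy–Schwarz inequality gives

$$\Theta_{ij}\le-\log\Big[\Big(\frac1u+\frac1v\Big)(1+\kappa^2v)\Big]+O(\delta)\le-2\log\big(u^{-1/2}+\kappa\big)+O(\delta).$$

Since $u\le1+O(\delta)$, the claim follows. ∎

### 3.3. A Matching Signal Design

We use the compound wiretap coding theorem [6, 11]. For an i.i.d. pair $(s,\mathbf x)$ whose second moment meets the constraints with slack, it states that the rate $\inf_{\mathbf h}I(s;y)-\sup_{\mathbf G}I(s;\mathbf y_E)$ is achievable.

Let $\mathbf e(t)$ be a deterministic periodic signal with zero time average. Choose its second moment to be $(1+o(1))P$ times a minimizer in (A2). The extra $o(1)$ can be chosen so that the energy constraints hold throughout (2). This signal affects no mutual information.

Let $s,z_1,\dots,z_{N_e}$ be independent $\mathcal{CN}(0,1)$ variables. For a constant $c\ge0$, transmit

$$\mathbf x=\mathbf e+\sqrt{P'}\,\mathbf ws+\sum_j\alpha_j\mathbf b_jz_j+c\big(\alpha_1\mathbf b_1s^*+\gamma^{-1/2}\mathbf wz_1^*\big),\qquad\alpha_j=\frac{\sqrt{\kappa_j}}{\epsilon_0}.\tag{7}$$

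Since $\alpha_j^2=O(\epsilon^2P)=o(P)$, we can satisfy (3) with $P'=(1-o(1))P_I$.

The choice $c=0$ is conventional AN. For $c>0$, the AN beam also carries a conjugate of the message, and the message beam also carries a conjugate of the AN.

**Property 3.** *In the small-error limit, the signal (7) achieves $\log(\gamma P_I)-\log\phi_c-o(1)$, where*

$$\phi_c=\max\big\{(1+c^2+\kappa)^2-4c^2\kappa,\ \ (1+c^2+\kappa_2)^2\big\}.$$

*Proof.* For $t_j\ge0$ with $\sum_jt_j\le1$, let

$$\phi(\mathbf t)=\Big(1+c^2+\sum_j\kappa_jt_j\Big)^2-4c^2\kappa t_1.$$

This function is convex. Its maximum is therefore at a vertex, and it equals $\phi_c$. All the limits below are uniform over (2).

*The IR.* Write $\mathbf h=\bar{\mathbf h}+\epsilon_0\mathbf d$ and $d_j=\mathbf d^H\mathbf b_j$. The message term dominates the output, so $\mathsf H(y)=\log(\gamma P_I)+o(1)$. Given $s$, the remaining random term tends to

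$$\sum_j\sqrt{\kappa_j}\,d_jz_j+cz_1^*+n.$$

Its variance is $1+c^2+\sum_j\kappa_j|d_j|^2$, and its pseudo-variance is $2c\sqrt\kappa\,d_1$. Hence $\mathsf H(y|s)=\frac12\log\phi(\mathbf t)+o(1)$, with $t_j=|d_j|^2$.

*The ERs.* Write $\mathbf G=\bar{\mathbf G}+\epsilon\mathbf D$ and $f_j=\mathbf q_j^H\mathbf D^H\mathbf w$, so that $\sum_j|f_j|^2\le1$. We have $\bar{\mathbf G}^H\mathbf b_j=\sigma_j\mathbf q_j$ and $\epsilon\sqrt{P_I}/(\sigma_j\alpha_j)=\sqrt{\kappa_j}$. After $\mathbf e$ is removed, the normalized outputs $\mathbf q_j^H\mathbf y_E/(\sigma_j\alpha_j)$ therefore tend to

$$z_j+\sqrt{\kappa_j}\,f_js+c\,s^*\,\mathbb 1\{j=1\}.$$

View $s$ as a real two-dimensional input. The Gram matrix of this channel has eigenvalues $c^2+\sum_j\kappa_j|f_j|^2\pm2c\sqrt\kappa\,|f_1|$. Hence $I(s;\mathbf y_E)=\frac12\log\phi(\mathbf t)+o(1)$, with $t_j=|f_j|^2$.

Each side thus costs at most $\frac12\log\phi_c+o(1)$. ∎

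### 3.4. The Capacity Law

**Theorem 1.** *Assume (A1) and (A2). In the small-error limit, the following hold.*

*(a) For every $\kappa>0$,*

$$R_{\rm AN}=\log(\gamma P_I)-2\log(1+\kappa)+o(1).$$

*(b) For every $\kappa>0$, we have $C\le\log(\gamma P_I)-\psi(\kappa)+o(1)$. If $\kappa+\kappa_2\le2\sqrt\kappa$, then*

$$C=\log(\gamma P_I)-\psi(\kappa)+o(1).$$

*This condition always holds for $\kappa\le1$. When $N_e=1$, it holds for $\kappa\le4$.*

*(c) If $\kappa\le1$, then $C-R_{\rm AN}\to0$. If $\kappa>1$, and either $N_e=1$ or $\sigma_1<\sigma_2$, then $\liminf(C-R_{\rm AN})>0$.*

*Proof.* We have $\phi_0=(1+\kappa)^2$. Together with Properties 1–3, this proves (a), the upper bound in (b), and all the claims for $\kappa\le1$.

For $\kappa>1$, take $c^2=\kappa-1$. Then $\phi_c=\max\{4\kappa,(\kappa+\kappa_2)^2\}$, which equals $4\kappa$ under the condition in (b).

For the last claim, take $0<c^2<\min\{2(\kappa-1),\kappa-\kappa_2\}$. The first entry in $\phi_c$ equals $(1+\kappa)^2+c^2\big(c^2-2(\kappa-1)\big)$. Both entries are then less than $(1+\kappa)^2$. ∎

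For $c=0$, the worst-case leakage-to-noise ratio of (7) at the IR tends to $\kappa$. The threshold in (c) is thus the point at which the leaked AN reaches the thermal noise level.

**Corollary 1.** *Suppose instead that the $K$ ERs do not pool their observations, and that $\|\mathbf G_k-\bar{\mathbf G}_k\|_F\le\epsilon_k$, as in [1]. Assume (A1) and (A2). Along any sequence on which $P\to\infty$ and all radii vanish, $\log P-C$ stays bounded if and only if $\epsilon_0\sqrt P\max_k\epsilon_k$ stays bounded.*

*Proof.* Always $C\le\log P+O(1)$. Put $\epsilon=(\sum_k\epsilon_k^2)^{1/2}$, and suppose that $\epsilon_0\epsilon\sqrt P\le L_0$. Enlarge the radii to

$$\epsilon_0'=\max\Big\{\epsilon_0,\ \min\Big\{P^{-1/4},\frac{L_0}{\epsilon\sqrt P}\Big\}\Big\},\qquad\epsilon'=\frac{L_0}{\epsilon_0'\sqrt P}\ge\epsilon.$$

Both still vanish. Property 3, applied to the pooled ERs, gives a bounded loss.

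Conversely, suppose that $\epsilon_0\epsilon_k\sqrt P\to\infty$ along a subsequence, for some $k$. Remove the other ERs and the energy constraints. Then shrink $\epsilon_0$ so that $\kappa$ takes any prescribed value. These changes cannot decrease $C$. Property 1 shows that the loss is unbounded. ∎

*Remark 1.* When the IR channel is uncertain, AN should not also carry the energy. Suppose that $p_E>0$ and $\mathbf E=\mathbf0$, and let $\lambda=\lambda_{\max}(\boldsymbol\Sigma)$.

Some admissible $\mathbf h$ has $\mathbf h^H\boldsymbol\Sigma\mathbf h\ge\epsilon_0^2\lambda$. Its rate is at most $\log\frac P{1+\epsilon_0^2\lambda}+O(1)$. The energy constraints force $\operatorname{Tr}(\bar{\mathbf G}^H(\mathbf W+\boldsymbol\Sigma)\bar{\mathbf G})$ to be of order $P$, so the nominal ERs learn at least $\log\frac P{1+\lambda}-O(1)$. The secrecy rate is therefore at most $\log(1/\epsilon_0^2)+O(1)$. In the small-error limit, this falls short of $C$ by at least $\log(1/\epsilon^2)-O(1)$.

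### 3.5. Large Values of $\kappa$

For $N_e=1$ and $\kappa\ge4$, the choice $c^2=1+\kappa/2$ gives $\phi_c=(2+\kappa/2)^2$. As $\kappa\to\infty$, this gains two bits over conventional AN. Non-Gaussian noise gains more.

**Theorem 2.** *Assume (A1), (A2) and $N_e=1$. There is an absolute constant $c_0$ such that, for every sufficiently large fixed $\kappa$, the small-error limit satisfies*

$$\liminf(C-R_{\rm AN})\ge\log\log\kappa-\log\log\log\kappa-c_0.$$

*Proof.* Let $B$ be the largest integer with $B^{50B^2}\le\kappa$. Then $B^2$ is at least a constant times $\log\kappa/\log\log\kappa$. Let $\beta_1,\dots,\beta_J$ be the grid of spacing $1/B$ in the square $[-2,2]^2\subset\mathbb C$. Since $J\le25B^2$, we have $B^{2J}\le\kappa$.

Let $z$ be uniform on the unit square. Expand it as $z=\sum_{l\ge1}u_lB^{-l}$, where the real and imaginary parts of $u_l$ lie in $\{0,\dots,B-1\}$. Transmit

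$$\mathbf x=\mathbf e+\sqrt{P'}\,\mathbf ws+\alpha_1\mathbf b_1z+\sqrt{\kappa/\gamma}\,\mathbf wT(z),\qquad T(z)=-\sum_{l\le J}\beta_lu_lB^{-l}.$$

After removing $\mathbf e$ and rescaling, the IR sees $\sqrt{\gamma P'}s+\sqrt\kappa\,(T(z)+dz)+n'$. For small $\epsilon_0$, we have $|d|\le2$ and $\operatorname{Var}(n')\le2$.

Choose $j$ with $|d-\beta_j|\le1/B$. Then $T(z)+dz$ lies within $9B^{-j}$ of a function of $u_1,\dots,u_{j-1}$. The disturbance therefore has

$$\mathsf H\le(j-1)\log B^2+\log(81\kappa B^{-2j}+2)\le\log(83\kappa/B^2).$$

Hence $I(s;y)\ge\log(\gamma P')-\log(83\kappa/B^2)$.

The normalized ER output is $(1+o(1))z+\sqrt\kappa fs+o(1)T(z)$ plus vanishing independent noise, where $|f|\le1$. The function $T$ is constant on each of finitely many square cells. After sufficiently small shifts, at most four cells overlap at any point. So, given $s$, the output density is at most $4+o(1)$. The output variance is at most $\kappa+1$, and thus $I(s;y_E)\le\log\kappa+O(1)$.

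The total loss is at most $2\log\kappa-\log B^2+O(1)$. Compare this with Theorem 1(a). ∎

## 4. NUMERICAL VALUES AND CONCLUSIONS

Table 1 evaluates the formulas above for one single-antenna ER. Each entry is a limiting loss relative to $\log(\gamma P_I)$.

**Table 1**: Loss in bits per channel use, for $N_e=1$

| $\kappa$ | 0.25 | 0.5 | 1 | 2 | 4 | 16 |
|---|---|---|---|---|---|---|
| Conventional AN | 0.64 | 1.17 | 2 | 3.17 | 4.64 | 8.17 |
| Best code | 0.64 | 1.17 | 2 | 3 | 4 | between 6 and 6.65 |

Under (A1) and (A2), the secrecy cost of small errors at the IR and at pooled ERs is governed by the product of the two radii. While the leaked AN stays below the thermal noise, no code avoids the loss that Gaussian AN suffers. Above that level, improper signaling does better whenever the ERs' weakest mode is simple.

Three questions remain open here. We have not determined the capacity when $\kappa+\kappa_2>2\sqrt\kappa$, nor for fixed radii. For several ERs that do not pool, Corollary 1 decides whether the loss is bounded but does not give its constant.

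## 5. APPENDIX

We prove Lemma 1. The following bound is used three times. Let $A=g+\sigma N$, where $g$ is a function of $(\mathbf X,B)$ and $N$ is standard Gaussian noise independent of $(M,\mathbf X,B)$. For any estimate $\hat g(B)$, the Gaussian entropy bound gives

$$I(M;A|B)\le I(\mathbf X;A|B)\le\frac{\mathbb E\|g-\hat g(B)\|^2}{n\sigma^2}.\tag{8}$$

Also,

$$S=\frac{\mathbf w^H\mathbf X}{\sqrt{P_I}}-\delta\sqrt{\frac P{\gamma P_I}}\,\mathbf r^HN_F.\tag{9}$$

This proves the bound on $\mathbb E\|\hat S\|^2/n$.

**Step 1: Revealing $F$.** For any $\mathbf G$ in (2), estimate $\bar{\mathbf G}^H\mathbf X$ by $Y_{\mathbf G}$. By (8),

$$I(M;F|Y_{\mathbf G})\le\frac{\epsilon^2P+N_e}{\delta^2P}=o(1).$$

Adding $F$ to both outputs therefore gives

$$I(M;Y_{\mathbf h})-I(M;Y_{\mathbf G})\le I(M;Y_{\mathbf h}|F)-I(M;Y_{\mathbf G}|F)+o(1).$$

All informations and entropies below are conditioned on $F$.

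**Step 2: The ER channels.** Take $\mathbf G_\pm=\bar{\mathbf G}\pm\epsilon\,\mathbf w\mathbf q_1^H$. By (9), the statistic $\mathbf q_1^HY_{\mathbf G_\pm}/(\epsilon\sqrt{P_I})$ estimates $V\pm S$ with mean squared error $O(\delta^2)+1/(\epsilon^2P_I)$ per symbol. The noise in $Z_\pm$ has variance at least $\delta$. The chain rule and (8) give

$$I(M;Z_\pm)\le I(M;Y_{\mathbf G_\pm})+O(\delta)+o(1).$$

**Step 3: The IR channels.** Put $\theta=\epsilon_0/(1+\epsilon_0|a|/\sigma_1)$, and take

$$\mathbf h_\pm=\frac{\bar{\mathbf h}\pm\theta\bar{\mathbf G}\mathbf q_1/\sigma_1}{1\pm\theta a/\sigma_1}=\bar{\mathbf h}\pm\frac{\theta\,\mathbf b_1}{1\pm\theta a/\sigma_1}.$$

Since $|1\pm\theta a/\sigma_1|\ge\theta/\epsilon_0$, both channels lie in (2).

Multiply $Y_{\mathbf h_\pm}$ by $(\epsilon_0/\theta)(1\pm\theta a/\sigma_1)^*$, and subtract $(\epsilon_0/\theta)\mathbf r^HF$. The result is $\Lambda S\pm\kappa V$ plus Gaussian noise of variance at least one. Hence $I(M;Y_{\mathbf h_\pm})\le I(M;Y_\pm)$.

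**Step 4: Comparing $Y_i$ with $Z_j$.** Let $I_0=I(\mathbf X;\hat S|M)$. Since $\kappa^2\mathbb E\|V\|^2/n=O(\epsilon_0^2P)$, we have

$$\nu:=\frac1n\mathbb E\|Y_i/\Lambda-S\|^2=O(\epsilon_0^2+1/P)=o(1).$$

We need three entropy estimates. First, $I(\hat S;Z_j|\mathbf X,M)=\log(1+\delta)$, so

$$\mathsf H(Z_j|M)=\mathsf H(\hat V|\hat S,M)+I(\hat S;Z_j|M)\le\mathsf H(\hat V|\hat S,M)+I_0+\delta.\tag{10}$$

Second, $\hat S$ and $Y_i$ are independent given $(\mathbf X,F)$. Thus $I(\hat S;Y_i|M)=I_0-I(\mathbf X;\hat S|Y_i,M)$. By (8),

$$\mathsf H(Y_i|M)\ge\mathsf H(Y_i|\hat S,M)+I_0-\nu/\delta^2.\tag{11}$$

Third, $Y_i-\Lambda\hat S$ has power $\Lambda^2(\delta^2+\nu)$, and $I(Y_i;\hat S)\le I(\mathbf X;\hat S)=\mathsf H(\hat S)-\log\delta^2$. Therefore

$$\mathsf H(Y_i)=\mathsf H(Y_i|\hat S)+I(Y_i;\hat S)\le\log\Lambda^2+\mathsf H(\hat S)+\nu/\delta^2.\tag{12}$$

When (10)–(12) are combined, $I_0$ cancels:

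$$I(M;Y_i)-I(M;Z_j)\le\log\Lambda^2+\Theta_{ij}+\delta+2\nu/\delta^2.$$

Finally, $\log\Lambda^2=\log(\gamma P_I)+o(1)$. Together with Steps 1–3, this proves the lemma. ∎

## 6. REFERENCES

[1] Q. Li, W.-K. Ma, and A. M.-C. So, "Robust artificial noise-aided transmit optimization for achieving secrecy and energy harvesting," in *Proc. IEEE ICASSP*, 2014.

[2] L. Liu, R. Zhang, and K.-C. Chua, "Secrecy wireless information and power transfer with MISO beamforming," arXiv:1306.0969.

[3] S. Goel and R. Negi, "Guaranteeing secrecy using artificial noise," *IEEE Trans. Wireless Commun.*, vol. 7, no. 6, 2008.

[4] A. Mukherjee and A. L. Swindlehurst, "Robust beamforming for security in MIMO wiretap channels with imperfect CSI," arXiv:1009.2274.

[5] S.-C. Lin, T.-H. Chang, Y.-L. Liang, Y.-W. P. Hong, and C.-Y. Chi, "On the impact of quantized channel feedback in guaranteeing secrecy with artificial noise: The noise leakage problem," *IEEE Trans. Wireless Commun.*, vol. 10, no. 3, 2011.

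[6] Y. Liang, G. Kramer, H. V. Poor, and S. Shamai, "Compound wiretap channels," *EURASIP J. Wireless Commun. Netw.*, 2009.

[7] A. Khisti and G. W. Wornell, "Secure transmission with multiple antennas II: The MIMOME wiretap channel," *IEEE Trans. Inform. Theory*, vol. 56, no. 11, 2010.

[8] K. Banawan and S. Ulukus, "MIMO wiretap channel under receiver side power constraints with applications to wireless power transfer and cognitive radio," arXiv:1607.01383.

[9] J. Li and A. P. Petropulu, "Explicit solution of worst-case secrecy rate for MISO wiretap channels with spherical uncertainty," arXiv:1108.0100.

[10] D. W. K. Ng, E. S. Lo, and R. Schober, "Robust beamforming for secure communication in systems with wireless information and power transfer," arXiv:1311.2507.

[11] R. F. Schaefer and S. Loyka, "The secrecy capacity of compound Gaussian MIMO wiretap channels," *IEEE Trans. Inform. Theory*, vol. 61, no. 10, 2015.

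[12] A. Khisti, "Interference alignment for the multi-antenna compound wiretap channel," *IEEE Trans. Inform. Theory*, vol. 57, no. 5, 2011.

[13] A. Khisti, U. Erez, A. Lapidoth, and G. W. Wornell, "Carbon copying onto dirty paper," *IEEE Trans. Inform. Theory*, vol. 53, no. 5, 2007.

[14] V. R. Cadambe, S. A. Jafar, and C. Wang, "Interference alignment with asymmetric complex signaling: Settling the Høst-Madsen–Nosratinia conjecture," *IEEE Trans. Inform. Theory*, vol. 56, no. 9, 2010.

[15] E. Sawyer, "Families of plane curves having translates in a set of measure zero," *Mathematika*, vol. 34, 1987.

[16] A. Dembo, T. M. Cover, and J. A. Thomas, "Information theoretic inequalities," *IEEE Trans. Inform. Theory*, vol. 37, no. 6, 1991.

[17] F. Barthe, "On a reverse form of the Brascamp–Lieb inequality," *Invent. Math.*, vol. 134, 1998.

[18] E. A. Carlen and D. Cordero-Erausquin, "Subadditivity of the entropy and its relation to Brascamp–Lieb type inequalities," *Geom. Funct. Anal.*, vol. 19, 2009.
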